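# On the size of convex moment ambiguity sets for distributionally robust joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xie and Ahmed reformulated distributionally robust joint chance constraints over ambiguity sets given by finitely many convex moment constraints. We ask how many moment constraints such a model needs in order to come close to the true chance constraint. Let the true distribution be standard Gaussian on $\mathbb R^m$. Call an ambiguity set $\lambda$-tight if it contains this distribution and, for every system of linear uncertain constraints, accepts each decision that is chance feasible when the noise is amplified by $\lambda$. At risk level $\epsilon\le 1/4$, convex moment constraints cannot go below an explicit factor $\lambda_\epsilon$, which tends to $1$ as $\epsilon\to0$. For fixed $\epsilon$, fixed $\lambda>\lambda_\epsilon$ and $m\to\infty$, we prove that the least number of moment constraints is (i) doubly exponential in $m$ if $\lambda<\sqrt{e/(e-1)}$, (ii) singly exponential if auxiliary random variables are allowed, and (iii) singly exponential without them if $\lambda/\lambda_\epsilon$ exceeds an absolute constant. For example, for large $m$, every set that contains the Gaussian and is defined by at most $\exp(1.34^m)$ convex moment constraints on $\mathbb R^m$ assigns worst-case violation probability one to some system of exponentially many linear constraints, although Gaussian noise amplified by $1.25$ violates that system with exponentially small probability.

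## 1 Introduction

### 1.1 Problem Setting

Xie and Ahmed [19] study distributionally robust chance constrained programs (DRCCPs), in which a linear objective is minimized subject to deterministic constraints and membership in

$$
Z_{\rm D}:=\Big\{x\in\mathbb R^n:\ \inf_{\mathbb Q\in\mathcal P}\mathbb Q[\xi: F(x,\xi)\ge0]\ge1-\epsilon\Big\}.\tag{1}
$$

Here $F=(f_1,\dots,f_I)^\top$ collects the uncertain constraints, $\xi\in\mathbb R^m$ is random, and $\mathcal P$ is the ambiguity set. Their general reformulation permits any finite list of convex moment constraints, so the model can be made less conservative by lengthening the list. We study how far this can be taken, under the following assumptions.

(A1) Each $f_i(x,\xi)$ is affine in $\xi$, so $K(x):=\{\xi:F(x,\xi)\ge0\}$ is a polyhedron.

(A2) The ambiguity set is

$$
\mathcal P=\{\mathbb Q:\ \mathbb E_{\mathbb Q}[d_t(\xi)]=g_t,\ t\in\mathcal T_1,\quad \mathbb E_{\mathbb Q}[d_t(\xi)]\le g_t,\ t\in\mathcal T_2\},\tag{2}
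$$

where $d_t:\mathbb R^m\to\mathbb R$ is linear for $t\in\mathcal T_1$ and convex for $t\in\mathcal T_2$. All these expectations are required to be finite.

(A3) The true distribution is the law $\gamma$ of $G\sim N(0,\mathrm{Id}_m)$, and $\gamma\in\mathcal P$.

Up to a change of sign, (2) is the ambiguity set of [19]. The closed support set allowed there must equal $\mathbb R^m$ by (A3). We call (2) a *direct* set of *size* $k=|\mathcal T_1|+|\mathcal T_2|$. No limit is placed on the complexity of the individual functions $d_t$.

A *lifted* set of size $k$ consists of the $\xi$-marginals of the distributions of a pair $(\xi,w)$ that have support in a given closed convex set and satisfy $k$ constraints of the form (2) in $(\xi,w)$. The auxiliary vector $w$ may have any finite dimension. A direct or lifted set is *valid* if it contains $\gamma$.

**Definition 1.** A valid set $\mathcal P$ is *$\lambda$-tight at level $\epsilon$* if, for every polyhedron $K\subseteq\mathbb R^m$,

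$$
\gamma(K)\ge1-\epsilon\quad\Longrightarrow\quad\inf_{\mathbb Q\in\mathcal P}\mathbb Q(\lambda K)\ge1-\epsilon.\tag{3}
$$

Let $Z(\lambda):=\{x:\mathbb P[F(x,\lambda G)\ge0]\ge1-\epsilon\}$. A $\lambda$-tight set gives $Z(\lambda)\subseteq Z_{\rm D}\subseteq Z(1)$ for every $F$ satisfying (A1). In other words, the ambiguity costs no more than amplifying the noise by $\lambda$.

### 1.2 Contributions

Let $\Phi$ be the standard normal distribution function. For $\epsilon\in(0,1/2)$, put

$$
q_\epsilon:=\Phi^{-1}(1-\epsilon),\qquad \lambda_\epsilon:=\frac{\Phi'(q_\epsilon)}{\epsilon\,q_\epsilon},\qquad \lambda^*:=\sqrt{\frac e{e-1}}=1.2577\ldots
$$

The usual bounds on the Mills ratio give $1<\lambda_\epsilon\le1+q_\epsilon^{-2}$. For instance, $\lambda_{0.01}\approx1.146$. No direct set is $\lambda$-tight for $\lambda<\lambda_\epsilon$ (Proposition 1).

For $\lambda>1$ define

$$
a(\lambda):=(1-\lambda^{-2})^{-1/2},\qquad \bar a(\lambda):=(1-\lambda^{-1})^{-1/2}.
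$$

For $1<\lambda<\lambda^*$, let $\tau_\lambda\in(0,1)$ solve $\tau e^{-\tau}=1-\lambda^{-2}$, and define

$$
b(\lambda):=(1-e^{-\tau_\lambda})^{-1/2}>1.
$$

Our main results are as follows. Here $\lambda>1$ and $\epsilon\le1/4$ are fixed and $m\to\infty$.

1. If $\lambda<\lambda^*$, every $\lambda$-tight direct set has size at least $\exp\big(b(\lambda)^{m-o(m)}\big)$. Below this size, a valid direct set contains a distribution $\mathbb Q$ with $\mathbb Q(\lambda K)=0$ for some polyhedron $K$ with $\gamma(K)\ge1-e^{-\Omega(m)}$ (Theorem 2). This is our main theorem.

2. If $\lambda>\lambda_\epsilon$, some $\lambda$-tight direct set has size at most $\exp\big(\bar a(\lambda/\lambda_\epsilon)^{m+o(m)}\big)$ (Theorem 3). Thus the doubly exponential order is correct for $\lambda_\epsilon<\lambda<\lambda^*$.

3. If $\lambda>\lambda_\epsilon$, the least size of a $\lambda$-tight lifted set lies between $a(\lambda)^{m-o(m)}$ and $\bar a(\lambda/\lambda_\epsilon)^{m+o(m)}$ (Theorems 1 and 3). In the range $\lambda_\epsilon<\lambda<\lambda^*$, auxiliary variables therefore save exactly one exponential.

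4. For an absolute constant $\lambda_0$, a direct set of size at most $5^m+m$ is $\lambda_0\lambda_\epsilon$-tight (Theorem 4). Some upper restriction on $\lambda$ in the first result is therefore necessary.

### 1.3 Connection to existing works

The works [9, 19, 20] take a moment ambiguity set as given and study reformulations and complexity of the joint chance constraint. Our lower bounds apply to all choices of moment functions at once and use no complexity assumption. They limit the accuracy of the model even if it is solved exactly.

Auxiliary random variables are used in [17] to obtain tractable descriptions of ambiguity sets. Ambiguity sets with infinitely many expectation constraints are treated in [6] by adding constraints iteratively. Measuring conservatism by amplification of the noise follows [2, 13].

Cristi, Russo and Zhang [7] recently proved impossibility results for moment information, including for chance constraints. They construct different distributions on the line with the same polynomial moments. The obstruction here is different, since the Gaussian is determined by its moments and the modeler may choose arbitrary convex moment functions.

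Two classical results are closer to our question. Richter's theorem [14] replaces a distribution by a finitely supported one with the same $k$ moments. It leads to the singly exponential bound in Theorem 1. It cannot lead to a doubly exponential bound, because it applies equally to lifted sets. Johansen [10] showed that extremal convex functions are dense among convex functions of two variables, which explains why the multivariate convex order has no simple generating family. Corollary 1 is a quantitative high-dimensional statement of this kind.

The metric entropy of convex functions [5] does not directly give our bound, because $k$ moment constraints also control all nonnegative combinations of the $k$ functions. We know of no earlier doubly exponential lower bound on the size of an ambiguity set.

Several ideas in our proofs are borrowed. Lemma 4 is a rearrangement bound for restricted Minkowski sums in the manner of Szarek and Voiculescu [15]. The greedy selection in Lemma 8 adapts the fingerprint method of Kleitman and Winston [11]. Lemma 9 is a weighted form of the soft covering argument of Wyner [18] and Han and Verdú [8]. Theorem 4 is a short consequence of van Handel's strengthening [16] of Talagrand's subgaussian comparison theorem.

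Section 2 collects the tools. Section 3 proves the lower bounds, Section 4 proves the upper bounds, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball in $\mathbb R^m$, and $s_+=\max\{s,0\}$. Set $r:=\mathbb E|G|$. For a Borel set $A$ of finite volume, define $\operatorname{rad}(A)\ge0$ by

$$
\operatorname{vol}(A)=\operatorname{rad}(A)^m\operatorname{vol}(\sqrt m\,B).
$$

The gauge of a closed convex set $K$ with $0$ in its interior is $p_K(y):=\inf\{s>0:y\in sK\}$. "For large $m$" means for all $m$ above a threshold that depends only on the fixed parameters, and never on the ambiguity set.

### 2.2 Some standard results

**Lemma 1.** *The following hold.*

*(i) $\sqrt{m-1}\le r\le\sqrt m$. For fixed $\eta>0$ and large $m$, $\mathbb P\big[\,\big||G|-\sqrt m\big|>\eta\sqrt m\,\big]\le e^{-\eta^2m/4}$.*

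*(ii) If $A$ is closed and $\gamma(A)\ge\Phi(q)$, then $\gamma(A+sB)\ge\Phi(q+s)$ for all $s\ge0$.*

*(iii) For $m\ge2$, a unit vector $\theta$ and $\kappa\in(0,1)$, we have $\mathbb P[\,|\theta^\top G|\ge\kappa|G|\,]\le(1-\kappa^2)^{(m-1)/2}$.*

*Proof.* Part (i) follows from the Gaussian Poincaré and concentration inequalities [4]. Part (ii) is the Gaussian isoperimetric inequality [3]. For (iii), the variable $1-(\theta^\top G)^2/|G|^2$ has law $\mathrm{Beta}(\frac{m-1}2,\frac12)$. Its likelihood ratio with respect to $\mathrm{Beta}(\frac{m-1}2,1)$ is increasing, so its distribution function at $s\in(0,1)$ is at most $s^{(m-1)/2}$. □

**Lemma 2.** *(Chernoff bounds, [4]) Let $S$ be a sum of independent $[0,1]$-valued random variables with $\mathbb ES\le\mu$. Then $\mathbb P[S\ge s]\le e^{(e-1)\mu-s}$ for all $s$, and $\mathbb P[S\ge(1+\eta)\mu]\le e^{-\eta^2\mu/3}$ for $\eta\in(0,1]$.*

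**Lemma 3.** *(Richter's theorem, [1, 14]) Given a probability measure on a set $\Xi$ and $k$ integrable functions, there is a probability measure supported on at most $k+1$ points of $\Xi$ under which these functions have the same expectations.*

**Lemma 4.** *Fix $\eta\in(0,1)$ and let $m$ be large. Let $\tau>0$, let $U$ be a Borel set of finite volume, and put $A:=\{y:\mathbb P[y+\sqrt\tau G\in U]\ge1/8\}$. If $\operatorname{vol}(A)>0$, then*

$$
\operatorname{rad}(A)^2\le\frac{\operatorname{rad}(U)^2}{1-\eta}-\tau .
$$

*Proof.* The function $y\mapsto\mathbb P[y+\sqrt\tau G\in U]$ has integral $\operatorname{vol}(U)$, so $A$ has finite volume. Put $\varrho=\operatorname{rad}(A)$, and let $V$ be uniform on $\sqrt mB$ and independent of $G$.

By the Riesz rearrangement inequality [12, Theorem 3.7], $\int_A\mathbb P[y+\sqrt\tau G\in U]\,dy$ does not decrease when $A$ and $U$ are replaced by centered balls of the same volumes. Dividing by $\operatorname{vol}(A)$ gives

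$$
\mathbb P\big[\,|\varrho V+\sqrt\tau G|^2\le m\operatorname{rad}(U)^2\,\big]\ge1/8.
$$

For large $m$, with probability greater than $7/8$ we have $|V|^2,|G|^2\ge(1-\eta/2)m$ and $|V^\top G|\le\eta m/2$. On this event,

$$
|\varrho V+\sqrt\tau G|^2\ge(1-\eta/2)(\varrho^2+\tau)m-\eta\varrho\sqrt\tau\,m\ge(1-\eta)(\varrho^2+\tau)m.
$$

The two events intersect, which proves the claim. □

**Lemma 5.** *(Theorem 1.1 in [16]) There is an absolute constant $c_0$ with the following property. Suppose $X\in\mathbb R^m$ has mean zero and $\mathbb P[|\theta^\top X|>s]\le2e^{-s^2/2}$ for all unit vectors $\theta$ and all $s\ge0$. Then $\mathbb Ef(X)\le\mathbb Ef(c_0G)$ for every convex $f:\mathbb R^m\to\mathbb R$.*

### 2.3 The factor $\lambda_\epsilon$

**Lemma 6.** *Let $\epsilon\in(0,1/2)$, and let $K$ be closed and convex with $\gamma(K)\ge1-\epsilon$. Then $K\supseteq q_\epsilon B$, the gauge $p_K$ is $(1/q_\epsilon)$-Lipschitz, and*

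$$
\mathbb E\,(p_K(G)-1)_+\le\epsilon(\lambda_\epsilon-1).\tag{4}
$$

*Proof.* Write $q=q_\epsilon$. If a point of $qB$ were outside $K$, strict separation would place $K$ in a halfspace of Gaussian measure less than $\Phi(q)=1-\epsilon$. Hence $K\supseteq qB$ and $p_K(y)\le|y|/q$. Subadditivity of $p_K$ gives the Lipschitz bound.

For $s\ge1$ we have $sK\supseteq K+(s-1)qB$. Lemma 1(ii) therefore gives $\mathbb P[p_K(G)>s]\le1-\Phi(sq)$. Integrating over $s\ge1$ yields $(\Phi'(q)-q\epsilon)/q=\epsilon(\lambda_\epsilon-1)$. □

By Markov's inequality, the one valid constraint $\mathbb E_{\mathbb Q}(p_K(\xi)-1)_+\le\epsilon(\lambda_\epsilon-1)$ implies $\mathbb Q(\lambda_\epsilon K)\ge1-\epsilon$. So any single polyhedron can be handled by one moment constraint, and the difficulty is to handle all of them together. The factor $\lambda_\epsilon$ is the familiar ratio of Gaussian CVaR to VaR, and it cannot be reduced.

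**Proposition 1.** *If $\epsilon\in(0,1/2)$ and $1\le\lambda<\lambda_\epsilon$, then no direct set is $\lambda$-tight at level $\epsilon$.*

*Proof.* Take $K=\{\xi:\xi_1\le q_\epsilon\}$. For $s<q_\epsilon$, let $X$ be the conditional expectation of $G$ given the indicator of $\{G_1>s\}$. By Jensen's inequality, the law of $X$ belongs to every valid direct set. With probability $1-\Phi(s)>\epsilon$, we have $X_1=\Phi'(s)/(1-\Phi(s))$. This value tends to $\lambda_\epsilon q_\epsilon>\lambda q_\epsilon$ as $s\uparrow q_\epsilon$, so (3) fails. □

## 3 Lower bounds

We first show that an ambiguity set is not tight if it contains a distribution with few atoms that carry almost all their mass at norm about $\sqrt m$ or more. We then find such distributions, first for arbitrary moment functions and then for convex ones.

### 3.1 Arbitrary moment constraints

**Lemma 7.** *Fix $\lambda>1$ and $1<\alpha<a(\lambda)$. There exist $\eta\in(0,1/2)$ and $c>0$ such that the following holds for large $m$. Let $y_1,\dots,y_N$, with $N\le\alpha^m$, have norms at least $(1-\eta)\sqrt m$. Put $\theta_j=y_j/|y_j|$ and*

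$$
K:=\big\{\xi:\ |\theta_j^\top\xi|\le(1-2\eta)\sqrt m/\lambda,\ \ j\in[N]\big\}.\tag{5}
$$

*Then $\gamma(K)\ge1-e^{-cm}$, and $\pm y_j\notin\lambda K$ for all $j\in[N]:=\{1,\dots,N\}$.*

*Proof.* The second assertion is immediate. Since $\alpha^2(1-\lambda^{-2})<1$, we can choose $\eta$ so that $\kappa:=\frac{1-2\eta}{\lambda(1+\eta)}$ satisfies $\alpha^2(1-\kappa^2)<1$. If $G\notin K$ and $|G|\le(1+\eta)\sqrt m$, then $|\theta_j^\top G|\ge\kappa|G|$ for some $j$. By Lemma 1,

$$
1-\gamma(K)\le e^{-\eta^2m/4}+\alpha^m(1-\kappa^2)^{(m-1)/2},
$$

which is exponentially small. □

**Theorem 1.** *Fix $\lambda>1$ and $1<\alpha<a(\lambda)$. There is $c>0$ such that the following holds for large $m$. For every valid direct or lifted set $\mathcal P$ of size $k\le\alpha^m$, there are $\mathbb Q\in\mathcal P$ and a polyhedron $K$ with*

$$
\gamma(K)\ge1-e^{-cm}\qquad\text{and}\qquad\mathbb Q(\lambda K)\le e^{-cm}.
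$$

*The same is true if the moment functions are only assumed to be measurable.*

*Proof.* Choose $\alpha'\in(\alpha,a(\lambda))$ and take $\eta$ from Lemma 7 for $\alpha'$. Start from a feasible law of $(\xi,w)$ with $\xi\sim\gamma$. Apply Lemma 3 to the $k$ moment functions and the indicator of $\{|\xi|<(1-\eta)\sqrt m\}$.

The $\xi$-marginal $\mathbb Q$ of the resulting law belongs to $\mathcal P$ and has at most $k+2\le(\alpha')^m$ atoms. Its atoms of norm less than $(1-\eta)\sqrt m$ have total mass at most $e^{-\eta^2m/4}$. Apply Lemma 7 to the remaining atoms. □

### 3.2 Random points outside convex sets

Richter's theorem spends one atom per moment constraint. For convex moment functions, we will show that $N$ random atoms can satisfy a number of constraints that is exponential in a power of $N$.

Chernoff's bound gives this for functions that are not too large. To control the large values, we need an estimate that holds for all convex sets simultaneously.

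**Lemma 8.** *Fix $\tau\in(0,1)$, $\beta_1>1$ and $\alpha>\alpha_1>\sqrt{e^\tau/\tau}$ such that*

$$
\alpha^2\tau(1-\beta_1^{-2})<1.\tag{6}
$$

*Let $N=\lfloor\alpha^m\rfloor$, and let $\zeta_1,\dots,\zeta_N$ be independent and uniform on the shell $\Sigma:=\{y:r-1\le|y|\le r\}$. With probability tending to one as $m\to\infty$, every closed convex set $C$ with $1-\gamma(C)\le(\beta_1/\alpha_1)^m$ satisfies*

$$
\#\{j:\zeta_j\notin C\}\le m^2\alpha_1^m\,(1-\gamma(C)).\tag{7}
$$

*Proof.* By the hypotheses, we can fix $\eta\in(0,\tau)$ so small that

$$
\sqrt{e^\tau/\tau}\;e^{\eta(1+1/\tau)/2}<\alpha_1,\qquad\frac{\tau+\eta}{1-\eta}-\frac\tau{\beta_1^2}\le\frac1{\alpha^2}.\tag{8}
$$

The proof has three steps.

(a) *Neighborhoods of the points.* For $y\in\Sigma$, let

$$
T_y:=\big\{z:\ \big||z-y|^2-\tau m\big|\le\eta m,\ \ |z|^2\le(1+\tau+\eta)m\big\}.
$$

We have $|y|^2\le m$, and $y^\top G$ has variance at most $m$. Hence, for large $m$ and all $y\in\Sigma$,

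$$
\mathbb P[y+\sqrt\tau G\in T_y]\ge7/8.\tag{9}
$$

At a point $z\in T_y$, the density of $y+\sqrt\tau G$ with respect to $\gamma$ is

$$
\tau^{-m/2}\exp\Big(\frac{|z|^2}2-\frac{|z-y|^2}{2\tau}\Big)\le\Big(\frac{e^\tau}\tau\Big)^{m/2}e^{\eta(1+1/\tau)m/2}\le\frac{\alpha_1^m}4,\tag{10}
$$

where the last inequality holds for large $m$ by (8). For $J\subseteq[N]$, define

$$
U_J:=\bigcup_{j\in J}T_{\zeta_j},\qquad A_J:=\{y:\mathbb P[y+\sqrt\tau G\in U_J]\ge1/8\}.
$$

Then $A_\emptyset=\emptyset$, and (9) shows that $\zeta_j\in A_J$ for $j\in J$.

(b) *The sets $A_J$ contain few points.* We claim that, with probability tending to one,

$$
\#\{j:\zeta_j\in A_J\}\le m^2|J|\qquad\text{for all }J\subseteq[N]\text{ with }|J|\le\beta_1^m.\tag{11}
$$

Fix $J$ with $s:=|J|\in[1,\beta_1^m]$, and put $\sigma=s^{1/m}\le\beta_1$. The set $U_J$ is covered by $s$ balls of radius $\sqrt{(\tau+\eta)m}$, so $\operatorname{rad}(U_J)^2\le\sigma^2(\tau+\eta)$. By Lemma 4 and (8), either $\operatorname{vol}(A_J)=0$ or

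$$
\operatorname{rad}(A_J)^2\le\sigma^2\frac{\tau+\eta}{1-\eta}-\tau\le\sigma^2\Big(\frac{\tau+\eta}{1-\eta}-\frac\tau{\beta_1^2}\Big)\le\frac{\sigma^2}{\alpha^2}.
$$

In both cases $\operatorname{rad}(A_J)^m\le s/\alpha^m$. By Lemma 1(i),

$$
\frac{\operatorname{vol}(\Sigma)}{\operatorname{vol}(\sqrt mB)}\ge\big(1-e^{-\sqrt m}\big)\Big(1-\frac1m\Big)^{m/2}\ge\frac14 .
$$

Thus a uniform point of $\Sigma$ lies in $A_J$ with probability at most $4s/\alpha^m$.

The set $A_J$ depends only on $(\zeta_j)_{j\in J}$. Conditionally on these points, the number of $j\notin J$ with $\zeta_j\in A_J$ is binomial with mean at most $4s$. By Lemma 2, it is at least $(m^2-1)s$ with probability at most $e^{(8-m^2)s}$. There are at most $\alpha^{ms}$ sets $J$ of size $s$. So (11) fails with probability at most

$$
\sum_{s\ge1}e^{(m\ln\alpha+8-m^2)s}\longrightarrow0.
$$

(c) *The points outside $C$ lie in one of the sets $A_J$.* Suppose (11) holds, and let $C$ be as in the statement. If $y\notin C$, then $y+\sqrt\tau G$ and $y-\sqrt\tau G$ cannot both belong to $C$. Hence

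$$
\mathbb P[y+\sqrt\tau G\notin C]\ge1/2.\tag{12}
$$

Start with $J=\emptyset$. While some $\zeta_j$ lies outside both $C$ and $A_J$, record the set $W_j:=T_{\zeta_j}\setminus(C\cup U_J)$ and then add $j$ to $J$. No index is chosen twice, so the procedure stops.

At each step, (9), (12) and $\zeta_j\notin A_J$ give

$$
\mathbb P[\zeta_j+\sqrt\tau G\in W_j]\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14.
$$

By (10), $\gamma(W_j)\ge\alpha_1^{-m}$. The recorded sets are pairwise disjoint and lie outside $C$. The final set $J$ therefore satisfies

$$
|J|\le\alpha_1^m(1-\gamma(C))\le\beta_1^m.
$$

When the procedure stops, every $\zeta_j\notin C$ lies in $A_J$. Now (11) gives (7). □

### 3.3 Convex moment constraints

**Theorem 2.** *Fix $1<\lambda<\lambda^*$ and $1<\beta<b(\lambda)$. There is $c>0$ such that the following holds for large $m$. Let $\mathcal P$ be a valid direct set of size*

$$
k\le\exp(\beta^m).
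$$

*Then there are a finitely supported $\mathbb Q\in\mathcal P$ and a polyhedron $K$ of the form (5), with $N\le a(\lambda)^m$, such that*

$$
\gamma(K)\ge1-e^{-cm}\qquad\text{and}\qquad\mathbb Q(\lambda K)=0.
$$

*Proof.* The proof has four parts.

(i) *Parameters.* Choose $\beta_1\in(\beta,b(\lambda))$. Then $1-\beta_1^{-2}<e^{-\tau_\lambda}$. Since $a(\lambda)^2=e^{\tau_\lambda}/\tau_\lambda$, this says that $a(\lambda)^2\tau_\lambda(1-\beta_1^{-2})<1$. Choose $\tau\in(\tau_\lambda,1)$ so close to $\tau_\lambda$ that $a(\lambda)^2\tau(1-\beta_1^{-2})<1$. The function $e^\tau/\tau$ is strictly decreasing on $(0,1)$, so we can choose

$$
\sqrt{e^\tau/\tau}<\alpha_1<\alpha<a(\lambda).
$$

These parameters satisfy the hypotheses of Lemma 8. Let $N$ and $\zeta_1,\dots,\zeta_N$ be as in that lemma. Take $\eta$ and $c$ from Lemma 7, and put $L:=(\alpha_1/\beta_1)^m$.

(ii) *Normalizing the moment functions.* We will construct $\mathbb Q$ to be symmetric about the origin. It then has the same mean as $\gamma$ and satisfies the constraints indexed by $\mathcal T_1$. For $t\in\mathcal T_2$, put

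$$
\tilde d_t(\xi):=\tfrac12\big(d_t(\xi)+d_t(-\xi)\big)-d_t(0).
$$

This function is even, convex and nonnegative, and it vanishes at $0$. Under $\gamma$, and under any finitely supported symmetric law, $\mathbb Ed_t=d_t(0)+\mathbb E\tilde d_t$. If $\mathbb E\tilde d_t(G)=0$, then $\tilde d_t\equiv0$ by continuity, and the constraint holds automatically.

Let $\mathcal D$ be the family of the remaining functions $\tilde d_t/\mathbb E\tilde d_t(G)$. It suffices to ensure that $\mathbb E_{\mathbb Q}d\le1$ for all $d\in\mathcal D$. Each such $d$ satisfies

$$
d(sy)\le s\,d(y)\qquad\text{for }s\in[0,1].\tag{13}
$$

The vector $\theta=G/|G|$ is uniform on the sphere, and $\mathbb E[G\mid\theta]=r\theta$. By (13) and Jensen's inequality,

$$
\mathbb Ed(\zeta_j)\le\mathbb Ed(r\theta)\le\mathbb Ed(G)=1.\tag{14}
$$

(iii) *Empirical means.* Fix $d\in\mathcal D$. By (14), Lemma 2 applies to the variables $\min\{d(\zeta_j),L\}/L$ with $\mu=N/L$. For large $m$ we have $\mu\ge\beta_1^m$. Hence

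$$
\frac1N\sum_{j=1}^N\min\{d(\zeta_j),L\}\le1+\frac\eta2\tag{15}
$$

fails with probability at most $\exp(-\eta^2\beta_1^m/12)$. Since $|\mathcal D|\le\exp(\beta^m)$ and $\beta<\beta_1$, inequality (15) holds for all $d\in\mathcal D$ with probability tending to one, uniformly in $\mathcal P$. Fix an outcome for which this event and the conclusion of Lemma 8 both hold.

For $s\ge L$, the set $\{d\le s\}$ is closed and convex. By Markov's inequality, its complement has Gaussian measure at most $1/L=(\beta_1/\alpha_1)^m$. So (7) applies to it, and for large $m$,

$$
\begin{aligned}
\frac1N\sum_{j=1}^N(d(\zeta_j)-L)_+&=\frac1N\int_L^\infty\#\{j:d(\zeta_j)>s\}\,ds\\
&\le\frac{m^2\alpha_1^m}N\int_0^\infty\mathbb P[d(G)>s]\,ds=\frac{m^2\alpha_1^m}N\le\frac\eta2.
\end{aligned}\tag{16}
$$

Adding (15) and (16) gives $\frac1N\sum_jd(\zeta_j)\le1+\eta$ for all $d\in\mathcal D$.

(iv) *The distribution and the polyhedron.* Put $y_j=\zeta_j/(1+\eta)$, and let $\mathbb Q$ give mass $1/(2N)$ to each of the points $\pm y_j$. By (13) and evenness, $\mathbb E_{\mathbb Q}d\le1$ for all $d\in\mathcal D$. Thus $\mathbb Q\in\mathcal P$. For large $m$,

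$$
|y_j|\ge\frac{r-1}{1+\eta}\ge(1-\eta)\sqrt m.
$$

Lemma 7 now supplies $K$ with $\gamma(K)\ge1-e^{-cm}$ and $\mathbb Q(\lambda K)=0$. □

The next example restates Theorem 2 in terms of DRCCPs.

**Example 1.** Let $\mathcal P$ and $K$ be as in Theorem 2, let $s$ be the right-hand side in (5), and let $\epsilon\in[e^{-cm},1)$. Consider

$$
\min\Big\{x\in\mathbb R:\ \inf_{\mathbb Q\in\mathcal P}\mathbb Q\big[-x\le\theta_j^\top\xi\le x,\ j\in[N]\big]\ge1-\epsilon\Big\}.
$$

This problem has one decision variable and only right-hand-side uncertainty. Its value is at least $\lambda s$, whereas the value under $\gamma$ is at most $s$.

With left-hand-side uncertainty, the mapping $F$ can even be fixed before $\mathcal P$ is chosen. Take $I=2\lfloor a(\lambda)^m\rfloor$, $x=(x_1,\dots,x_I)\in\mathbb R^{mI}$ and $f_i(x,\xi)=1-x_i^\top\xi$. Every polyhedron $\lambda K$ arising in Theorem 2 equals $K(x)$ for some $x$. Hence, for every valid direct set of size at most $\exp(\beta^m)$, some $x\in Z(\lambda)$ has worst-case violation probability one.

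Theorem 2 also shows that the convex order cannot be verified, even approximately, with few test functions.

**Corollary 1.** *Fix $1<\lambda<\lambda^*$ and $1<\beta<b(\lambda)$, and let $m$ be large. Given at most $\exp(\beta^m)$ convex $\gamma$-integrable functions on $\mathbb R^m$, there is a random vector $X$ such that $\mathbb Ed(X)\le\mathbb Ed(G)$ for each given function $d$, but $\mathbb Ef(X)>\mathbb Ef(\lambda G)$ for some convex $f$.*

*Proof.* By continuity of $b$, Theorem 2 applies with some $\lambda'>\lambda$ and with $g_t=\mathbb Ed_t(G)$. Take $X\sim\mathbb Q$ and $f=p_K$. Then $\mathbb Ef(X)>\lambda'$. On the other hand, (4) with $\epsilon=e^{-cm}$ gives $\mathbb Ef(\lambda G)\le\lambda(1+o(1))$. □

## 4 Upper bounds

### 4.1 Factors close to $\lambda_\epsilon$

For $\rho\in(0,1)$, let $(G,G')$ be jointly Gaussian with standard marginals and cross-covariance $\rho\,\mathrm{Id}_m$. Let $M(y,z)$ be the density of this pair with respect to $\gamma\otimes\gamma$. The function $M$ is symmetric, and $M(\cdot,z)$ is the density of $N(\rho z,(1-\rho^2)\mathrm{Id}_m)$ with respect to $\gamma$.

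**Lemma 9.** *Fix $\rho\in(0,1)$ and $\alpha_1>(1-\rho^2)^{-1/2}$, and let $N=\lfloor\alpha_1^m\rfloor$. There is $c>0$ such that, for large $m$, some $z_1,\dots,z_N\in\mathbb R^m$ satisfy*

$$
\mathbb E\Big[(1+|G|)\,\Big|(1,\rho G)-\frac1N\sum_{j=1}^NM(G,z_j)\,(1,z_j)\Big|\Big]<e^{-2cm}.\tag{17}
$$

*Proof.* Fix $\alpha_0$ with $(1-\rho^2)^{-1/2}<\alpha_0<\alpha_1$. The variable $\ln M(G,G')$ is a sum of $m$ independent copies of a quadratic polynomial in two Gaussian variables, with mean $-\frac12\ln(1-\rho^2)<\ln\alpha_0$. This polynomial has a finite moment generating function near zero. Hence $\pi_m:=\mathbb P[M(G,G')>\alpha_0^m]$ is exponentially small.

Draw $z_1,\dots,z_N$ independently from $\gamma$. Put $h(z)=(1,z)$, so that $(1,\rho y)=\int M(y,z)h(z)\,d\gamma(z)$. Split $M=M_1+M_2$, where $M_1$ equals $M$ on $\{M\le\alpha_0^m\}$ and is zero elsewhere. For $i=1,2$, set

$$
R_i(y):=\int M_i(y,z)h(z)\,d\gamma(z)-\frac1N\sum_jM_i(y,z_j)h(z_j).
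$$

Taking expectations over both $G$ and the $z_j$, independence gives

$$
\mathbb E|R_1(G)|^2\le\frac1N\iint M_1(y,z)^2|h(z)|^2\,d\gamma(y)\,d\gamma(z)\le\frac{\alpha_0^m(m+1)}N.
$$

By the Cauchy–Schwarz inequality, $\mathbb E[(1+|G|)|R_1(G)|]$ is exponentially small. The triangle and Cauchy–Schwarz inequalities also give

$$
\mathbb E[(1+|G|)|R_2(G)|]\le2\,\mathbb E\big[(1+|G|)\,|h(G')|\,\mathbf 1\{M(G,G')>\alpha_0^m\}\big]=O(m\sqrt{\pi_m}).
$$

So the left side of (17) has exponentially small mean over the choice of the $z_j$, and some choice satisfies (17). □

**Theorem 3.** *Fix $\lambda>1$ and $\alpha>\bar a(\lambda)$. There is $c>0$ such that, for large $m$, there are a lifted set of size at most $\alpha^m$ and a direct set of size at most $\exp(\alpha^m)$ that are both $\lambda\lambda_\epsilon$-tight at every level $\epsilon\in[e^{-cm},1/4]$.*

*Proof.* Choose $\rho\in(0,1)$ and $\alpha_1$ such that $\rho^2\lambda>1$ and $(1-\rho^2)^{-1/2}<\alpha_1<\alpha$. Take $N$, $c$ and $z_1,\dots,z_N$ from Lemma 9, and put $\delta=e^{-2cm}$. The proof has three parts.

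(i) *The lifted set.* For $(\xi,w)\in\mathbb R^m\times\mathbb R^N_+$, define the convex function

$$
D(\xi,w):=\Big|(1,\rho\xi)-\sum_jw_j(1,z_j)\Big|.
$$

Let $\mathcal P_{\rm L}$ be the lifted set with support $\mathbb R^m\times\mathbb R^N_+$ and constraints

$$
\mathbb E[w_j]=1/N,\ \ j\in[N],\qquad\mathbb E[D(\xi,w)]\le\delta.\tag{18}
$$

Its size is $N+1\le\alpha^m$. By (17), the choice $\xi=G$, $w_j=M(G,z_j)/N$ satisfies (18). So $\mathcal P_{\rm L}$ is valid.

(ii) *The direct set.* For $v\in\mathbb R^N_+$, put $\bar v=\frac1N\sum_jv_j$ and

$$
d_v(\xi):=\inf_{w\ge0}\big\{v^\top w+2D(\xi,w)\big\}.
$$

This function is finite, nonnegative and convex. Let $\mathcal V:=\{v\in(\delta\mathbb Z_+)^N:\bar v\le1\}$, and let $\mathcal P$ be the direct set defined by

$$
\mathbb E_{\mathbb Q}[d_v(\xi)]\le\bar v+2\delta,\qquad v\in\mathcal V.\tag{19}
$$

Constraints (18) imply (19). Thus $\mathcal P_{\rm L}\subseteq\mathcal P$, and $\mathcal P$ is valid. For large $m$, its size is

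$$
\binom{N+\lfloor N/\delta\rfloor}N\le\big(e(1+1/\delta)\big)^N=\exp\big(O(m\alpha_1^m)\big)\le\exp(\alpha^m).
$$

(iii) *Tightness.* It suffices to treat the larger set $\mathcal P$. Let $K$ be a polyhedron with $\gamma(K)\ge1-\epsilon$, and put $f=(p_K-1)_+$. Since $q_\epsilon\ge q_{1/4}>2/3$, Lemma 6 gives $0\le f(y)\le2|y|$. Jensen's inequality gives $f(\rho z_j)\le\mathbb E[f(G)M(G,z_j)]$. Averaging over $j$ and using (4) and (17), we obtain

$$
\frac1N\sum_jf(\rho z_j)\le\mathbb Ef(G)+2\delta\le\epsilon(\lambda_\epsilon-1)+2\delta.
$$

Let $v_j$ be $f(\rho z_j)$ rounded up to a multiple of $\delta$. Then $\bar v\le\epsilon(\lambda_\epsilon-1)+3\delta$. As $\epsilon(\lambda_\epsilon-1)\le\epsilon/q_\epsilon^2\le9/16$, we have $v\in\mathcal V$ for large $m$.

The function $H(s,y):=(p_K(y)-s)_+$ is sublinear on $\mathbb R\times\mathbb R^m$. Its Lipschitz constant is at most $\sqrt{1+q_\epsilon^{-2}}\le2$. Since $\rho<1$, every $w\ge0$ satisfies

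$$
f(\rho^2\xi)=H(1,\rho^2\xi)\le H\Big(\sum_jw_j(1,\rho z_j)\Big)+2D(\xi,w)\le v^\top w+2D(\xi,w).
$$

Thus $f(\rho^2\xi)\le d_v(\xi)$. By (19), every $\mathbb Q\in\mathcal P$ has $\mathbb E_{\mathbb Q}f(\rho^2\xi)\le\epsilon(\lambda_\epsilon-1)+5\delta$.

If $\xi\notin\lambda\lambda_\epsilon K$, then $f(\rho^2\xi)\ge\rho^2\lambda\lambda_\epsilon-1\ge(\lambda_\epsilon-1)+(\rho^2\lambda-1)$. Markov's inequality gives

$$
1-\mathbb Q(\lambda\lambda_\epsilon K)\le\frac{\epsilon(\lambda_\epsilon-1)+5\delta}{(\lambda_\epsilon-1)+(\rho^2\lambda-1)}\le\epsilon.
$$

The last inequality holds because $5\delta/\epsilon\le5e^{-cm}\le\rho^2\lambda-1$ for large $m$. □

### 4.2 Large factors and single constraints

The doubly exponential bound needs both a small factor and a joint chance constraint. We first relax the factor.

**Theorem 4.** *There is an absolute constant $\lambda_0>1$ such that, for every $m$, some direct set of size at most $5^m+m$ is $\lambda_0\lambda_\epsilon$-tight at every level $\epsilon\in(0,1/2)$.*

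*Proof.* Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^m$ points. Its convex hull contains $\frac12B$. Define $\mathcal P$ by

$$
\mathbb E_{\mathbb Q}[\xi]=0,\qquad\mathbb E_{\mathbb Q}\exp\big((v^\top\xi)^2/4\big)\le\sqrt2,\quad v\in\mathcal N.
$$

The Gaussian satisfies these constraints with equality. Let $\mathbb Q\in\mathcal P$. By convexity in $v$, we have $\mathbb E_{\mathbb Q}\exp((\theta^\top\xi)^2/16)\le\sqrt2$ for every unit vector $\theta$. Hence $\xi/\sqrt8$ satisfies the hypothesis of Lemma 5.

Put $\lambda_0=\sqrt8\,c_0$. Taking $X=G$ in Lemma 5 shows that $c_0\ge1$, so $\lambda_0>1$. For a polyhedron $K$ with $\gamma(K)\ge1-\epsilon$, Lemma 5 and (4) give

$$
\mathbb E_{\mathbb Q}(p_K(\xi/\lambda_0)-1)_+\le\epsilon(\lambda_\epsilon-1).
$$

Markov's inequality yields $\mathbb Q(\lambda_0\lambda_\epsilon K)\ge1-\epsilon$. □

**Proposition 2.** *Let $\lambda>1$ and $\epsilon\in(0,1/2)$. Some valid direct set of size at most $\big(1+\frac{2\lambda}{\lambda-1}\big)^m$ satisfies (3), with factor $\lambda\lambda_\epsilon$, for every halfspace $K$.*

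*Proof.* Take a $(1-1/\lambda)$-net $\mathcal N$ of the unit sphere of at most the stated size. Its convex hull contains $B/\lambda$. Impose

$$
\mathbb E_{\mathbb Q}(v^\top\xi/q_\epsilon-1)_+\le\epsilon(\lambda_\epsilon-1),\qquad v\in\mathcal N.
$$

These constraints are valid by (4). By convexity in $v$, they also hold with $v=\theta/\lambda$ for every unit vector $\theta$. Markov's inequality gives $\mathbb Q[\theta^\top\xi>\lambda\lambda_\epsilon q_\epsilon]\le\epsilon$. Every halfspace of Gaussian measure at least $1-\epsilon$ contains a set of the form $\{\theta^\top\xi\le q_\epsilon\}$, so the claim follows. □

### 4.3 Comparison of the bounds

Let $k(m)$ and $k_{\rm L}(m)$ be the least sizes of direct and lifted sets that are $\lambda$-tight at level $\epsilon$. Tightness is preserved when $\lambda$ increases, because the polyhedra in (3) contain the origin. Theorems 1–4 therefore combine as follows.

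**Corollary 2.** *Fix $\epsilon\in(0,1/4]$ and $\lambda>\lambda_\epsilon$, and let $m\to\infty$.*

*(i) If $\lambda<\lambda^*$, then $b(\lambda)^{m-o(m)}\le\ln k(m)\le\bar a(\lambda/\lambda_\epsilon)^{m+o(m)}$.*

*(ii) $a(\lambda)^{m-o(m)}\le k_{\rm L}(m)\le\bar a(\lambda/\lambda_\epsilon)^{m+o(m)}$.*

*(iii) If $\lambda\ge\lambda_0\lambda_\epsilon$, then $a(\lambda)^{m-o(m)}\le k(m)\le5^m+m$.*

The lower and upper bases do not coincide. As $\epsilon\to0$, the upper base tends to $\bar a(\lambda)$, and for $1<\lambda<\lambda^*$,

$$
\frac{\bar a(\lambda)}{b(\lambda)}=\sqrt{\Big(1+\frac1\lambda\Big)\frac{e^{\tau_\lambda}-1}{\tau_\lambda}}<2.
$$

This ratio tends to $\sqrt2$ as $\lambda\downarrow1$, and all three bases are then of order $(\lambda-1)^{-1/2}$. Table 1 lists some values.

Table 1: The bases in Corollary 2. Lower bounds are rounded down and upper bounds are rounded up.

| $\lambda$ | $b(\lambda)$: lower, for $\ln k$ | $a(\lambda)$: lower, for $k_{\rm L}$ | $\bar a(\lambda)$: upper for both, as $\epsilon\to0$ |
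|---|---|---|---|
| 1.25 | 1.34 | 1.66 | 2.24 |
| 1.10 | 2.27 | 2.40 | 3.32 |
| 1.05 | 3.19 | 3.27 | 4.59 |
| 1.01 | 7.08 | 7.12 | 10.05 |

## 5 Conclusion

For a fixed risk level $\epsilon\le1/4$ and large dimension, the convex moment model of [19] can approximate all Gaussian linear joint chance constraints within any fixed factor above $\lambda_\epsilon$. For factors below $\sqrt{e/(e-1)}$, doing so takes doubly exponentially many moment constraints, however they are chosen. Auxiliary random variables reduce this number to a single exponential, and no further.

Two gaps remain. We have not determined the exact bases in Corollary 2. We have also not located the factor at which direct sets stop needing doubly exponential size. For small $\epsilon$ it lies between $\sqrt{e/(e-1)}$ and $\lambda_0\lambda_\epsilon$. In addition, our examples use exponentially many uncertain constraints, and the size needed when $I$ is polynomial in $m$ deserves separate study.
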